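\documentclass[10pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{im}}
\begin{document}
\title{Continuous Selections in the Local Error Bound, T-Quasinormality and Undecidability for Mathematical Programs with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local error bound for a mathematical program with vanishing constraints (MPVC) says that a point can be made feasible by a step proportional to its residual. We ask whether the step can be chosen continuously. For $C^1$ data, and without any constraint qualification, we prove that it can if and only if all affine blow-up limits of the constraints have contractible feasible regions. In that case the step can even be chosen Lipschitz. The theorem holds for every disjunctive system. A quasinormality condition with the sign rule of T-stationarity is necessary and sufficient for every subsystem of the constraints to have such a selection. For a single system no checkable condition is necessary and sufficient: the question is algorithmically undecidable, even for quadratic MPVCs that satisfy MPVC-GMFCQ and hence MPVC-generalized quasinormality.
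\end{abstract}

\section{Introduction}
A \emph{mathematical program with vanishing constraints} (MPVC) has the form
\begin{equation}\label{mpvc}
\begin{array}{rl}
\min & f(x)\\
{\rm s.t.} & g_i(x)\leqslant 0\quad (i=1,\dots,m),\qquad h_i(x)=0\quad (i=1,\dots,p),\\
& H_i(x)\geqslant 0,\quad G_i(x)H_i(x)\leqslant 0\quad (i=1,\dots,q),
\end{array}
\end{equation}
with continuously differentiable functions on $\R^n$. Its feasible region is denoted by $\C$. The class was introduced by Achtziger and Kanzow \cite{AK} with a view to truss design, and constraint qualifications adapted to it were developed in \cite{HK}.

Khare and Nath \cite{KN} defined MPVC-generalized quasinormality. They proved that at a point $x^\ast\in\C$ it yields the \emph{local error bound}
\begin{equation}\label{eb}
\dist(x,\C)\leqslant\kappa\,\Theta(x),\qquad
\Theta(x):=\|h(x)\|_1+\|g^+(x)\|_1+\sum_{i=1}^q\dist_\Delta(G_i(x),H_i(x)),
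\end{equation}
for $x$ near $x^\ast$. Here $\dist_\Delta(a,b)=\max\{0,-b,\min\{a,b\}\}$ is the distance to $\Delta=\{(a,b)\mid b\geqslant0,\ ab\leqslant0\}$. Error bounds have since been obtained for general disjunctive systems under directional quasinormality \cite{BYZ,BCH} and under relaxed constant positive linear dependence conditions \cite{XY}.

These results provide a feasible point close to each $x$, but they do not say how it varies with $x$. This matters whenever a whole path or family of almost feasible points has to be repaired. We call a map $R$ from a neighbourhood of $x^\ast$ into $\C$ a \emph{restoration map} at $x^\ast$ if it is continuous and, for some $\kappa$,
\[
\|R(x)-x\|\leqslant\kappa\,\Theta(x).
\]
Our question is: \emph{when does a restoration map exist?}

The hypothesis of \cite{KN} is not enough. In the variables $(s,y)\in\R^2$, take the single pair
\begin{equation}\label{ex}
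H(s,y)=s,\qquad G(s,y)=y^2-s.
\end{equation}
The origin satisfies MPVC-GMFCQ, which is stronger than the conditions of \cite{KN,BYZ,BCH} just mentioned. The feasible region consists of the line $s=0$ and the set $s\geqslant y^2$, and these meet only at the origin. A restoration map would turn the segment from $(0,y)$ to $(y^2,y)$ into a feasible path with the same ends, moving no point by more than $\kappa y^2$. This is impossible for small $y\ne0$.

The closest earlier work is as follows. Sets that admit a neighbourhood retraction with displacement of the order of the distance are the L-retracts of Ben-El-Mechaiekh and Kryszewski \cite{BK}. Retractions are constructed from conditions on Clarke's generalized gradient in \cite{CK}. The metric projection is Lipschitz near a prox-regular set \cite{PRT}, but $\Delta$ is not prox-regular, and retractions built from projections need not be continuous \cite{Ol}. The selection theorem of Dontchev \cite{Do} requires metric regularity and convex values. Dorsch, Shikhman and Stein \cite{DSS} studied the topology of MPVCs under MPVC-LICQ, where the constraints are linear in suitable coordinates, and introduced T-stationarity. For complementarity constraints, Jongen, R\"uckmann and Shikhman \cite{JRS} showed that the feasible region is a Lipschitz manifold under a strong Mangasarian--Fromovitz condition. We know of no earlier necessary and sufficient condition for restoration.

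We prove three results.
\begin{enumerate}
\item A restoration map exists if and only if every affine system obtained by blowing up the constraints near $x^\ast$ has a contractible feasible region. If one exists, then a Lipschitz one exists (Theorem \ref{main}). In particular, for a nonlinear program with $C^1$ data, every local error bound is realized by a Lipschitz retraction.
\item Every subsystem of the constraints has a restoration map if and only if a new constraint qualification, MPVC-T-quasinormality, holds (Theorem \ref{her}). Thus the T-multipliers, which are set aside in \cite{KN}, are the ones that govern continuity.
\item No algorithm decides whether a restoration map exists, even under MPVC-GMFCQ and for data of degree at most two with integer coefficients (Theorem \ref{und}). By contrast, the validity of \eqref{eb} is decidable for such data.
\end{enumerate}

Section 2 fixes notation and lists the classical facts that we use. Sections 3, 4 and 5 prove the three results in this order, and Section 6 contains concluding remarks.

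\section{Preliminaries}
From now on $\|\cdot\|$ is the maximum norm, and contractible sets are nonempty. For a vector $v$ and $s\geqslant0$, let $[v]_s$ be obtained by truncating each coordinate of $v$ to $[-s,s]$. The map $(v,s)\mapsto[v]_s$ is Lipschitz, and $\|v-[v]_s\|=(\|v\|-s)^+$.

Fix $x^\ast\in\C$ and put $I_g=\{i\mid g_i(x^\ast)=0\}$. The sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ partition $\{1,\dots,q\}$. The first subscript is the sign of $H_i(x^\ast)$ and the second is the sign of $G_i(x^\ast)$. A \emph{singular multiplier} is a nonzero vector $(\lambda,\mu,\eta^G,\eta^H)$ such that
\[
\sum_i\lambda_i\nabla g_i(x^\ast)+\sum_i\mu_i\nabla h_i(x^\ast)+\sum_i\eta_i^G\nabla G_i(x^\ast)-\sum_i\eta^H_i\nabla H_i(x^\ast)=0,
\]
\begin{gather*}
\lambda\geqslant0,\quad \lambda_i=0\ \ (i\notin I_g),\qquad \eta^G\geqslant0,\quad \eta^G_i=0\ \ (i\notin I_{+0}\cup I_{00}),\\
\eta^H_i=0\ \ (i\in I_{+0}\cup I_{+-}),\qquad \eta^H_i\geqslant0\ \ (i\in I_{0-}).
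\end{gather*}

\begin{Definition}[see \cite{KN}]\label{cqs}
MPVC-GMFCQ holds at $x^\ast$ if no singular multiplier satisfies $\eta^G_i\eta^H_i=0$ for all $i\in I_{00}$. MPVC-generalized quasinormality holds if no such multiplier admits a sequence $x^k\to x^\ast$ along which each of the terms $\lambda_ig_i$, $\mu_ih_i$, $\eta_i^GG_i$, $-\eta^H_iH_i$ with a nonzero coefficient is positive.
\end{Definition}

Near $x^\ast$, the constraints of \eqref{mpvc} are equivalent to the inequalities
\begin{equation}\label{list}
\begin{gathered}
g_i\leqslant0\ \ (i\in I_g),\qquad h_i\leqslant0,\quad -h_i\leqslant0\ \ (i=1,\dots,p),\qquad G_i\leqslant0\ \ (i\in I_{+0}),\\
-H_i\leqslant0\ \ (i\in I_{0+}\cup I_{00}\cup I_{0-}),\qquad H_i\leqslant0\ \ (i\in I_{0+}),\\
\min\{G_i,H_i\}\leqslant0\ \ (i\in I_{00}).
\end{gathered}
\end{equation}
We treat all systems of this shape at once.

\begin{Definition}
A \emph{clause system} consists of a $C^1$ map $c:\R^n\to\R^N$ with $c(x^\ast)=0$ and a family $\mathcal A$ of disjoint nonempty subsets of $\{1,\dots,N\}$, called clauses. Its constraints are $\min_{a\in A}c_a(x)\leqslant0$ for $A\in\mathcal A$. Its residual is
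\begin{equation}\label{rho}
r(x)=\rho(c(x)),\qquad \rho(z)=\max\Big\{0,\ \max_{A\in\mathcal A}\min_{a\in A}z_a\Big\}.
\end{equation}
A \emph{subsystem} is obtained by deleting some of the clauses.
\end{Definition}

For \eqref{list} we have $r\leqslant\Theta\leqslant(m+p+q)r$ near $x^\ast$. We therefore use $r$ in place of $\Theta$, and $\{r=0\}$ in place of $\C$, in the definition of a restoration map.

\begin{Remark}\label{disj}
{\rm Every disjunctive constraint $F(x)\in\Gamma$, with $F$ of class $C^1$ and $\Gamma$ a finite union of convex polyhedra, is locally a clause system. Indeed, by (F1) below, $\dist(F(x),\Gamma)$ is comparable near $x^\ast$ to the positive part of a minimum of maxima of $C^1$ functions vanishing at $x^\ast$. By distributivity, this is also a maximum of minima. Complementarity and switching constraints are special cases.}
\end{Remark}

The function $\rho$ is positively homogeneous and $1$-Lipschitz. Formula \eqref{rho} extends it continuously to $[-\infty,+\infty]^N$. Let $L$ be the Jacobian of $c$ at $x^\ast$, with rows $L_a$, and let $\Lambda$ be a Lipschitz constant of $c$ near $x^\ast$. For every $\varepsilon>0$,
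\begin{equation}\label{strict}
\|c(x')-c(x)-L(x'-x)\|\leqslant\varepsilon\|x'-x\|\quad\text{for all $x,x'$ sufficiently near }x^\ast.
\end{equation}

An index set $F$ is \emph{dependent} if $\sum_{a\in F}\xi_aL_a=0$ for some nonzero $\xi\geqslant0$. A set is \emph{polyhedral} if it is a finite union of closed convex polyhedra. We use the following classical facts.
\begin{enumerate}
\item[(F1)] (Hoffman \cite{Ho}) For each matrix $D$ there is $\gamma$ such that $\dist(u,\{v\mid z+Dv\leqslant0\})\leqslant\gamma\|(z+Du)^+\|$ for all $u$ and all $z$ for which this set is nonempty.
\item[(F2)] (Tucker \cite{Tu}) For each index set $F$ there are $\xi\geqslant0$ and $d$ with $\sum_{a\in F}\xi_aL_a=0$ such that $L_ad\geqslant0$ and $\xi_a+L_ad>0$ for all $a\in F$. In particular, if $F$ is not dependent, then $L_ad>0$ for all $a\in F$.
\item[(F3)] (See \cite{Ha}.) A polyhedral set is a retract of an open neighbourhood. If it is nonempty and every map of a sphere into it is null-homotopic, then it is contractible. If it is compact and contractible, then it is a retract of $\R^n$.
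\item[(F4)] (Nerve theorem \cite{Bj}) If every nonempty intersection of members of a finite family of polyhedral sets is contractible, then the union of the family has the homotopy type of its nerve.
\end{enumerate}

\section{Restoration Maps and Limit Regions}
Let $\mathcal B$ be the set of all limits
\[
b=\lim_{k\to\infty}\frac{c(x^k)}{t_k}\in[-\infty,+\infty]^N,\qquad x^k\to x^\ast,\quad 0<t_k\to0.
\]
A diagonal argument shows that $\mathcal B$ is closed. By \eqref{strict},
\begin{equation}\label{blow}
c(x^k+t_ku^k)/t_k\to b+Lu\quad\text{whenever }u^k\to u.
\end{equation}
In particular, $b+Lu\in\mathcal B$ for all $u\in\R^n$.

\begin{Definition}
\textbf{Limit regions:} If $b\in\mathcal B$ and $\rho(b)<\infty$, then the polyhedral set
\[
P(b)=\{u\in\R^n\mid\rho(b+Lu)=0\}
\]
is called a limit region of the system at $x^\ast$.
\end{Definition}

An entry $-\infty$ of $b$ removes its clause, and an entry $+\infty$ drops out of its clause. The condition $\rho(b)<\infty$ says that no clause becomes empty. Since the centres $x^k$ may move, limit regions need not be cones. In \eqref{ex}, the centres $(0,\sqrt{t_k})$ give the disconnected region $(\{0\}\cup[1,\infty))\times\R$.

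We need two lemmas on affine systems. They hold for every linear map $L:\R^n\to\R^N$ and every function $\rho$ of the form \eqref{rho}.

\begin{Lemma}\label{cone}
There are a Lipschitz map $U:\R^N\to\R^n$ and $\gamma>0$ such that, for all $z$,
\[
\|U(z)\|\leqslant\gamma\rho(z),\qquad \rho(z+LU(z))\leqslant\gamma\dist(z,\im L).
\]
\end{Lemma}
\begin{proof}
The coordinate hyperplanes and the kernels of the nonzero rows of $L$ cut $\R^n$ into a fan of pointed cones. The set $P_0=\{u\mid\rho(Lu)=0\}$ is a union of cones of this fan. Choose $v_F$ in the relative interior of each nonzero cone $F$. The cones spanned by $v_{F_1},\dots,v_{F_l}$, for chains $F_1\subset\dots\subset F_l$, form a simplicial subdivision.

Let $\pi$ be linear on each of these cones, with $\pi(v_F)=v_F$ if $F\subset P_0$ and $\pi(v_F)=0$ otherwise. Then $\pi$ is Lipschitz and fixes $P_0$ pointwise. It maps the cone of a chain into the largest member of the chain contained in $P_0$, or to $0$ if there is none. Hence $\pi$ is a retraction onto $P_0$.

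Given $u$, select in each clause an index at which $Lu$ is smallest, and apply (F1) to the selected inequalities $L_av\leqslant0$. This bounds $\dist(u,P_0)$ by a fixed multiple of $\rho(Lu)$. As $\pi$ is Lipschitz, $\|\pi(u)-u\|\leqslant\gamma_0\rho(Lu)$ for some $\gamma_0$.

Choose a linear map $L^\dagger$ such that $LL^\dagger$ is the identity on $\im L$. Then $\|z-LL^\dagger z\|\leqslant\gamma_1\dist(z,\im L)$ for some $\gamma_1$. Put $U_0(z)=\pi(L^\dagger z)-L^\dagger z$. Since $z+LU_0(z)=(z-LL^\dagger z)+L\pi(L^\dagger z)$, we have
\[
\rho(z+LU_0(z))\leqslant\gamma_1\dist(z,\im L).
\]
Also $\|U_0(z)\|\leqslant\gamma_0\rho(z)+\gamma_0\gamma_1\dist(z,\im L)$. So $U(z)=[U_0(z)]_{\gamma_0\rho(z)}$ differs from $U_0(z)$ by at most $\gamma_0\gamma_1\dist(z,\im L)$, and it has both properties.
\end{proof}

The second lemma uses the method of graph approximation for maps with contractible values, as in \cite{MC,GGK}. We include the proof because we need a bound in terms of $\rho$.

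\begin{Lemma}\label{approx}
Let $B\subset\R^N$ be compact, and suppose that $P(z)=\{u\mid\rho(z+Lu)=0\}$ is contractible for every $z\in B$. For each $\delta>0$ there are a Lipschitz map $V:\R^N\to\R^n$, a constant $\kappa_V$ and a neighbourhood $O$ of $B$ such that
\[
\|V(z)\|\leqslant\kappa_V\rho(z)\quad(z\in\R^N),\qquad \rho(z+LV(z))<\delta\quad(z\in O).
\]
\end{Lemma}
\begin{proof}
Step I. The set $P(z)$ is the union of the convex polyhedra obtained by imposing one inequality $z_a+L_au\leqslant0$ from each clause. By (F1), there is a cube $Q=\{u\mid\|u\|\leqslant R_0\}$ that meets every nonempty intersection of these polyhedra, for every $z\in B$. Intersecting with $Q$ does not change the nerve. By (F4), $P(z)\cap Q$ is contractible for $z\in B$.

Put $Q(z,\alpha)=\{u\in Q\mid\rho(z+Lu)<\alpha\}$. We claim that for each $\alpha>0$ there is $\alpha'\in(0,\alpha)$ such that the inclusion $Q(z,\alpha')\subset Q(z,\alpha)$ is null-homotopic for all $z\in B$.

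Fix $z_0\in B$ and a retraction $\pi$ of $Q$ onto $P(z_0)\cap Q$. By compactness, there is $\eta\in(0,\alpha/2)$ such that the segment $[u,\pi(u)]$ lies in $Q(z_0,\alpha/2)$ for all $u\in Q(z_0,2\eta)$. So $Q(z_0,2\eta)$ contracts to a point inside $Q(z_0,\alpha/2)$. If $\|z-z_0\|<\eta$, then $Q(z,\eta)\subset Q(z_0,2\eta)$ and $Q(z_0,\alpha/2)\subset Q(z,\alpha)$. Covering $B$ by finitely many such balls proves the claim.

Step II. By the claim, we can choose $\delta=\delta_N>\delta_{N-1}>\dots>\delta_0>0$ such that $Q(z,2\delta_i)$ contracts to a point inside $Q(z,\delta_{i+1}/2)$ for all $z\in B$. Take a locally finite triangulation of $\R^N$ by simplices of diameter less than $\delta_0/2$. Let $Y$ be the finite complex formed by the simplices that meet $B$ and their faces. Then $|Y|$ is a neighbourhood of $B$. For each $\tau\in Y$ there is $z_\tau\in B$ at distance less than $\delta_0/2$ from all points of $\tau$.

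We construct a continuous map $V_0:|Y|\to Q$ with $\rho(z+LV_0(z))<\delta_i$ on the $i$-skeleton. Put $V_0=0$ on the subcomplex of simplices on which $\rho<\delta_0$. At any other vertex $\tau$, choose a value in $P(z_\tau)\cap Q$. Let $\tau$ be one of the remaining $(i+1)$-simplices. By induction, $V_0$ maps its boundary into $Q(z_\tau,2\delta_i)$. So $V_0$ extends to a map $\tau\to Q(z_\tau,\delta_{i+1}/2)$, and then $\rho(z+LV_0(z))<\delta_{i+1}$ on $\tau$.

The map $V_0$ vanishes wherever $\rho\leqslant\delta_0/2$. Hence $\|V_0\|\leqslant\kappa_V\rho$ with $\kappa_V=2R_0/\delta_0$. Approximate $V_0$ uniformly on $|Y|$ by a Lipschitz map $V_1:\R^N\to\R^n$, and put $V(z)=[V_1(z)]_{\kappa_V\rho(z)}$. The truncation does not increase the distance to $V_0(z)$. As $|Y|$ is compact, a close enough approximation gives $\rho(z+LV(z))<\delta$ on $|Y|$.
\end{proof}

\begin{Theorem}\label{main}
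\textbf{Characterization of restoration:} For a clause system, and in particular for MPVC, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] There is a Lipschitz restoration map at $x^\ast$.
\item[\rm(ii)] There is a restoration map at $x^\ast$.
\item[\rm(iii)] There are a continuous map $S$ defined near $x^\ast$ and constants $\kappa>0$ and $\tau\in[0,1)$ such that $\|S(x)-x\|\leqslant\kappa r(x)$ and $r(S(x))\leqslant\tau r(x)$.
\item[\rm(iv)] Every limit region at $x^\ast$ is contractible.
\end{enumerate}
\end{Theorem}
\begin{proof}
The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are immediate. Under (iii), $\|S^{k+1}(x)-S^k(x)\|\leqslant\kappa\tau^kr(x)$. So on a smaller neighbourhood all iterates are defined, and they converge uniformly to a restoration map. This gives (ii).

\medskip
(ii) $\Rightarrow$ (iv). Let $b=\lim c(x^k)/t_k$ with $\rho(b)<\infty$, and put
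\begin{equation}\label{Rk}
R_k(u)=\big(R(x^k+t_ku)-x^k\big)/t_k .
\end{equation}
On any compact set, $R_k$ is defined for large $k$, and
\[
\|R_k(u)-u\|\leqslant\kappa\,\rho\big(c(x^k+t_ku)/t_k\big).
\]
By \eqref{blow}, the right side converges to $\kappa\rho(b+Lu)$ uniformly on compact sets. Thus $R_k(u^k)$ is bounded whenever $u^k$ is bounded. By \eqref{blow} again, its accumulation points lie in $P(b)$. In particular, $P(b)\ne\emptyset$.

Let $\pi:O\to P(b)$ be a retraction of an open neighbourhood. Take a map of a sphere into $P(b)$, and extend it to a map $\psi$ of the closed ball into $\R^n$. For large $k$, the map $R_k\circ\psi$ takes its values in $O$. On the sphere it converges uniformly to $\psi$, so there the segments joining $\psi$ to $R_k\circ\psi$ eventually lie in $O$. Hence the given map is homotopic in $P(b)$ to the restriction of $\pi\circ R_k\circ\psi$, which is null-homotopic. By (F3), $P(b)$ is contractible.

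\medskip
(iv) $\Rightarrow$ (i). All statements below concern points sufficiently near $x^\ast$. Call a map $T$ defined near $x^\ast$ \emph{admissible} if it is Lipschitz and $\|T(x)-x\|\leqslant\kappa r(x)$ for some $\kappa$. Such a map fixes the feasible points and satisfies $r(T(x))\leqslant(1+\Lambda\kappa)r(x)$. Hence compositions of admissible maps are admissible.

Let $\nu_k(x)$ be the $k$-th smallest of $|c_1(x)|,\dots,|c_N(x)|$, and put $\nu_{N+1}=1$. We prove the following statement by induction on $k$.
\begin{quote}
$(\mathrm H_k)$ There are an admissible map $T$ and $\theta\in(0,1)$ such that $T(x)$ is feasible whenever $r(x)\leqslant\theta\nu_k(x)$.
\end{quote}
If $r(x)>0$, then $r(x)\geqslant\nu_1(x)$. So $(\mathrm H_1)$ holds with the identity map and $\theta=1/2$. Statement $(\mathrm H_{N+1})$ gives (i). Assume now that $(\mathrm H_k)$ holds for some $k\leqslant N$, with data $T$, $\theta$ and $\kappa$.

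\smallskip
Step I: sectors. A \emph{sector} is a pair $(J,\sigma)$, where $J$ is a set of $k$ indices and $\sigma_a=\pm1$ for $a\notin J$. For a given sector, put
\[
t(x)=\|c_J(x)\|,\qquad \omega(x)=\min_{a\notin J}\sigma_ac_a(x),\qquad E(M)=\{x\mid\omega(x)>Mt(x)\},
\]
with $\omega=1$ if $k=N$. On $E(1)$ we have $\nu_k=t$ and $\nu_{k+1}=\omega$. For $z\in\R^J$, let $(z,\sigma\infty)$ be $z$ completed by the entries $\sigma_a\cdot\infty$, and put $\rho_\sigma(z)=\rho(z,\sigma\infty)$.

Call the sector \emph{proper} if $\rho_\sigma(0)<\infty$. If it is not proper, some clause consists of indices $a\notin J$ with $\sigma_a=1$, and so $r\geqslant\nu_{k+1}>0$ on $E(1)$. If it is proper, then $\rho_\sigma$ has the form \eqref{rho} on $\R^J$, and
\[
r(x)=\rho_\sigma(c_J(x))\leqslant t(x)\qquad(x\in E(1)).
\]
In a proper sector, an admissible map $S$ with constant $\kappa'$ therefore changes $t$ and $\omega$ at a point $x\in E(1)$ by at most $\Lambda\kappa't(x)$. Consequently, for $M\geqslant1$,
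\begin{equation}\label{deep}
S\text{ maps }E(M')\text{ into }E(M)\quad\text{whenever}\quad M'\geqslant M(1+\Lambda\kappa')+\Lambda\kappa'.
\end{equation}

In Steps II and III we fix a proper sector and construct an admissible map that sends $E(M)$ into $\C$ for large $M$. Put
\[
\varphi(x)=\dist(c_J(x),\im L_J)\leqslant t(x).
\]
By \eqref{strict}, $\varphi$ is $\varepsilon$-Lipschitz near $x^\ast$, with $\varepsilon$ as small as we wish.

\smallskip
Step II: reduction to points where $\varphi$ and $t$ are comparable. Take $U$ and $\gamma$ from Lemma \ref{cone}, applied to $L_J$ and $\rho_\sigma$. As in the usual proof of the implicit function theorem, consider the equation
\[
u=U\big(c_J(x+u)-L_Ju\big).
\]
Its right side is Lipschitz in $x$ and vanishes at $(x,u)=(x^\ast,0)$. By \eqref{strict}, it is $\frac12$-Lipschitz in $u$ near this point. The contraction principle gives a Lipschitz solution $u(x)$ with
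\[
\|u(x)\|\leqslant2\|U(c_J(x))\|\leqslant2\gamma\rho_\sigma(c_J(x)).
\]
The map $S_1(x)=x+[u(x)]_{2\gamma r(x)}$ is admissible, and it equals $x+u(x)$ on $E(1)$.

Let $x\in E(M)$, $y=S_1(x)$ and $y'=T(y)$. By \eqref{deep}, $y\in E(1)$ if $M$ is large. With $z=c_J(y)-L_Ju(x)$ we have $c_J(y)=z+L_JU(z)$. So Lemma \ref{cone} gives
\[
r(y)\leqslant\gamma\dist(z,\im L_J)=\gamma\varphi(y).
\]
If $\gamma\varphi(y)\leqslant\theta t(y)$, then $y'$ is feasible by $(\mathrm H_k)$. Otherwise $t(y)>0$, and for $\varepsilon\kappa\leqslant\theta/(2\gamma)$ we obtain
\[
\varphi(y')\geqslant\varphi(y)-\varepsilon\kappa t(y)\geqslant\frac{\theta}{2\gamma}t(y),\qquad t(y')\leqslant(1+\Lambda\kappa)t(y).
\]
Thus, with $\beta=\theta/(2\gamma(1+\Lambda\kappa))$,
\begin{equation}\label{dich}
y'\text{ is feasible}\qquad\text{or}\qquad\varphi(y')\geqslant\beta t(y')>0.
\end{equation}

\smallskip
Step III: use of contractibility. The set
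\[
B=\{z\in\R^J\mid\|z\|=1,\ (z,\sigma\infty)\in\mathcal B\}
\]
is compact. By (iv), Lemma \ref{approx} applies to $B$, $L_J$ and $\rho_\sigma$. Take $V$, $\kappa_V$ and $O$ for $\delta=\theta\beta/4$. (If $B$ is empty, take $V=0$ and $O=\emptyset$.)

There is $M_0\geqslant1$ such that $c_J(x)/t(x)\in O$ for all $x\in E(M_0)$ near $x^\ast$ with $t(x)>0$. Otherwise there would be points $x^l\in E(l)$ tending to $x^\ast$ for which this fails. Then the vectors $c_J(x^l)/t(x^l)$ would lie outside $O$ and have an accumulation point in $B$, which is impossible.

Put $\widehat V(z)=\|z\|V(z/\|z\|)$ and $\widehat V(0)=0$. This map is Lipschitz, and $\|\widehat V\|\leqslant\kappa_V\rho_\sigma$. Hence
\[
S_2(x)=x+[\widehat V(c_J(x))]_{\kappa_Vr(x)}
\]
is admissible, and the truncation is inactive on $E(1)$. Put $y''=S_2(y')$. By \eqref{deep}, both $y'$ and $y''$ lie in $E(M_0)$ if $M$ is large.

Suppose that the second case of \eqref{dich} holds, and put $z'=c_J(y')/t(y')\in O$. For $\varepsilon\kappa_V\leqslant\delta$, estimate \eqref{strict} gives
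\[
\big\|c_J(y'')-t(y')\big(z'+L_JV(z')\big)\big\|\leqslant\delta\,t(y').
\]
It follows that
\[
r(y'')\leqslant2\delta\,t(y'),\qquad \nu_k(y'')=t(y'')\geqslant\varphi(y'')\geqslant(\beta-\delta)t(y')\geqslant\frac\beta2t(y').
\]
So $r(y'')\leqslant\theta\nu_k(y'')$, and $T(y'')$ is feasible. In the first case of \eqref{dich}, $T(y'')=y'$ is feasible as well. Thus the admissible map $T\circ S_2\circ T\circ S_1$ sends $E(M)$ into $\C$.

\smallskip
Step IV: composition. Let $T_1,\dots,T_l$ be the maps just constructed, one for each proper sector. Put $T'=T_l\circ\dots\circ T_1\circ T$. By \eqref{deep}, there is $M'\geqslant1$ such that, for every $i$, the map $T_{i-1}\circ\dots\circ T_1\circ T$ sends the set $E(M')$ of the $i$-th sector into the set $E(M)$ that $T_i$ makes feasible. The later maps fix feasible points. So $T'$ sends $E(M')$ into $\C$ for every proper sector.

Put $\theta'=\theta/M'$, and let $r(x)\leqslant\theta'\nu_{k+1}(x)$. If $\nu_{k+1}(x)\leqslant M'\nu_k(x)$, then $T(x)$ is already feasible. Otherwise $x\in E(M')$ for some sector, and this sector is proper because $r(x)<\nu_{k+1}(x)$. In both cases $T'(x)$ is feasible. This proves $(\mathrm H_{k+1})$.
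\end{proof}

Condition (iii) gives the theorem an algorithmic meaning. If one limit region is not contractible, then every iteration map that reduces the residual by a fixed factor near $x^\ast$, with steps of the order of the residual, is discontinuous. On the other hand, if all limit regions are contractible, then feasible points $x,x'$ near $x^\ast$ are joined by a feasible path of length $O(\|x-x'\|)$. It suffices to apply the map in (i) to the segment $[x,x']$.

The obstruction comes only from the biactive constraints.

\begin{Corollary}\label{nlp}
Suppose that $I_{00}=\emptyset$, as is the case for every standard nonlinear program. Then the local error bound \eqref{eb} holds if and only if there is a Lipschitz restoration map at $x^\ast$.
\end{Corollary}
\begin{proof}
A restoration map gives \eqref{eb}. Conversely, assume \eqref{eb} and let $R(x)$ be a nearest feasible point to $x$. The above proof that $P(b)\ne\emptyset$ did not use the continuity of $R$. All clauses in \eqref{list} are now singletons, so the limit regions are convex as well as nonempty. Theorem \ref{main} applies.
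\end{proof}

\section{A New Constraint Qualification}
We now give a condition on multipliers that makes all limit regions contractible. It uses the sign rule of T-stationarity \cite{DSS}.

\begin{Definition}\label{tqn}
\textbf{MPVC-T-quasinormality:} This condition holds at $x^\ast$ if no singular multiplier with $\eta_i^G\eta^H_i\leqslant0$ for all $i\in I_{00}$ admits a sequence $x^k\to x^\ast$ such that, for all $i$ and $k$,
\begin{align*}
\lambda_i>0&\ \Rightarrow\ g_i(x^k)>0,\\
\mu_i\ne0&\ \Rightarrow\ \mu_ih_i(x^k)>0,\\
\eta^H_i>0&\ \Rightarrow\ H_i(x^k)<0,\\
\eta^H_i<0\ \text{ or }\ \eta^G_i>0&\ \Rightarrow\ G_i(x^k)>0\ \text{ and }\ H_i(x^k)>0.
\end{align*}
\end{Definition}

A clause $A$ is \emph{violated} at $x$ if $c_a(x)>0$ for all $a\in A$. In \eqref{list}, two clauses containing $h_i$ and $-h_i$, or $H_i$ and $-H_i$, are never violated at the same point. So no coefficients cancel when a nonnegative relation among the gradients in violated clauses is written as a multiplier. Hence Definition \ref{tqn} is equivalent to the following condition, which makes sense for every clause system.
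\begin{quote}
(Q) If some clauses are violated simultaneously along a sequence $x^k\to x^\ast$, then their union is not dependent.
\end{quote}

\begin{Theorem}\label{her}
\textbf{Restoration of all subsystems:} The following are equivalent.
\begin{enumerate}
\item[\rm(i)] MPVC-T-quasinormality holds at $x^\ast$.
\item[\rm(ii)] Every subsystem of \eqref{list}, including \eqref{list} itself, has a Lipschitz restoration map at $x^\ast$.
\item[\rm(iii)] Every subsystem of \eqref{list} has a restoration map at $x^\ast$.
\end{enumerate}
The same holds for every clause system, with {\rm(Q)} in place of {\rm(i)}.
\end{Theorem}
\begin{proof}
(i) $\Rightarrow$ (ii). Condition (Q) passes to subsystems. By Theorem \ref{main}, it suffices to show that (Q) makes each limit region $P(b)$ contractible. We use a discrete form of the standard pseudo-gradient deformation; compare \cite{CK}.

Let $b=\lim c(x^k)/t_k$, and put
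\[
\psi(u)=\rho(b+Lu),\qquad\psi_A(u)=\min_{a\in A}(b_a+L_au).
\]
Let $\psi(u)>0$. By \eqref{blow}, the clauses with $\psi_A(u)>0$ are violated at $x^k+t_ku$ for large $k$. By (Q) and (F2), there is a vector $v$ with $L_av\leqslant-1$ for all indices $a$ in these clauses. Finitely many such vectors suffice for all $u$; let $M$ bound their norms.

For $u'$ near $u$, every clause with $\psi_A(u')\geqslant\psi(u')/2$ has $\psi_A(u)>0$. A partition of unity therefore gives a continuous field $v(\cdot)$ on $\{\psi>0\}$ with $\|v(u)\|\leqslant M$ and
\[
L_av(u)\leqslant-1\quad\text{whenever }a\in A\text{ and }\psi_A(u)\geqslant\psi(u)/2.
\]
Choose $\alpha\in(0,1/4]$ with $\alpha M\|L\|\leqslant1/4$. Put $S(u)=u+\alpha\psi(u)v(u)$ outside $P(b)$ and $S(u)=u$ on $P(b)$. Then $S$ is continuous. The values $\psi_A(u)\geqslant\psi(u)/2$ decrease under $S$ by at least $\alpha\psi(u)$, and the others stay below $3\psi(u)/4$. So $\psi(S(u))\leqslant(1-\alpha)\psi(u)$. The iterates of $S$ converge locally uniformly to a retraction of $\R^n$ onto $P(b)$. Hence $P(b)$ is contractible.

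The implication (ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i). Suppose that the clauses of a family $\mathcal A'$ are violated along $x^k\to x^\ast$, and that their union $A'$ is dependent. We blow up at the smallest scale at which a dependence appears:
\[
t_k=\min\Big\{\max_{a\in D}c_a(x^k)\ \Big|\ D\subset A'\text{ is dependent}\Big\}.
\]
Then $0<t_k\to0$. Along a subsequence, the minimizing set is constant and $c(x^k)/t_k\to b\in\mathcal B$. We have $b_a\geqslant0$ on $A'$. By the choice of $t_k$, the set $F=\{a\in A'\mid b_a<\infty\}$ is dependent, while $\{a\in A'\mid b_a=0\}$ is not. By (F2), we can replace $b$ by $b+Lu$, for a suitable small $u$, so that $b_a>0$ on all of $A'$.

Apply (F2) to $F$, and let $D$ be the support of $\xi$. Then $L_ad=0$ on $D$ and $L_ad>0$ on $F\setminus D$. Since $F$ is dependent, $D\ne\emptyset$. The limit $b'$ of $b+sLd$ as $s\to\infty$ lies in the closed set $\mathcal B$. Its entries are finite and positive on $D$, and equal $+\infty$ on $A'\setminus D$.

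For each clause $A\in\mathcal A'$ that meets $D$, put
\[
P_A=\Big\{u\ \Big|\ \min_{a\in A\cap D}(b'_a+L_au)\leqslant0\Big\}.
\]
Every intersection of some of these sets is a limit region of a subsystem. By (iii) and Theorem \ref{main}, it is contractible, and in particular nonempty. The nerve is therefore a simplex, and $\bigcup_AP_A$ is contractible by (F4).

The complement of this union is the open convex set
\[
W=\{u\mid b'_a+L_au>0\text{ for all }a\in D\},
\]
which contains $0$. The sum $\sum_{a\in D}\xi_a(b'_a+L_au)$ does not depend on $u$, so $W$ is bounded modulo $\ker L_D$. Hence $\R^n\setminus W$ is empty if $L_D=0$. Otherwise it is homotopy equivalent to a sphere of dimension $\operatorname{rank}L_D-1$. In neither case is it contractible, a contradiction.
\end{proof}

The singular multipliers of Section 2 are those of the \emph{tightened program}, whose constraints are $g\leqslant0$, $h=0$, $H_i=0$ on $I_{0+}\cup I_{00}$, $H_i\geqslant0$ on $I_{0-}$, and $G_i\leqslant0$ on $I_{+0}\cup I_{00}$.

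\begin{Corollary}
If the tightened program is quasinormal at $x^\ast$, then MPVC has a Lipschitz restoration map at $x^\ast$. This applies under MPVC-MFCQ, for affine constraints, and when the tightened program satisfies the constant positive linear dependence condition.
\end{Corollary}
\begin{proof}
A multiplier and a sequence as in Definition \ref{tqn} would violate the quasinormality of the tightened program. Each of the three conditions is known to imply this quasinormality; see \cite{AMS} for the last one.
\end{proof}

\begin{Remark}
{\rm The pair $H=s$, $G=s+y^2$ is MPVC-T-quasinormal at the origin, but its tightened program is not quasinormal. Moreover, MPVC-T-quasinormality and MPVC-generalized quasinormality are independent. Example \eqref{ex} violates only the former, through the multiplier $\eta^G=1$, $\eta^H=-1$. The pair $H=s$, $G=-s^3$ violates only the latter.}
\end{Remark}

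\section{Undecidability under MPVC-GMFCQ}
Theorem \ref{her} concerns all subsystems together. One may hope for a checkable constraint qualification that is exact for the given system alone. We show that there is none, by proving that limit regions under MPVC-GMFCQ can have the homotopy type of any nonempty finite complex. We then use the following theorem of Novikov \cite{VKF}; see the appendix of \cite{Ta} for this formulation.
\begin{quote}
No algorithm decides whether a given finite simplicial complex is contractible.
\end{quote}
Topology has been used in a related way to show that robust solvability of systems of equations is undecidable \cite{FK}.

Let $K$ be a \emph{flag complex} on the vertices $1,\dots,q$. This means that a set of vertices is a face whenever all its pairs are edges. The barycentric subdivision of any finite complex is a flag complex. We realize $|K|$ in the standard simplex of $\R^q$. For $s\in\R^q$, put
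\[
\Sigma(s)=\sum_{i=1}^qs_i,\qquad n_j(s)=\sum_{i<j,\ \{i,j\}\notin K}s_i.
\]
Let ${\rm MPVC}(K)$ have the variables $(s,y)\in\R^q\times\R$, no constraints $g$ or $h$, and the pairs
\begin{equation}\label{K}
\begin{gathered}
H_j=s_j\quad(j=1,\dots,q),\\
G_1=-\Sigma(s),\qquad G_j=y^2+2q\,n_j(s)-\Sigma(s)\quad(j=2,\dots,q).
\end{gathered}
\end{equation}
We take $x^\ast=0$, where all pairs are biactive. A point $(s,y)$ is feasible if and only if $s\in X(y^2)$, where
\[
X(\zeta)=\{s\geqslant0\mid \zeta+2q\,n_j(s)\leqslant\Sigma(s)\text{ for all $j\geqslant2$ with }s_j>0\}.
\]

\begin{Lemma}\label{type}
The set $X(1)$ is homotopy equivalent to $|K|$.
\end{Lemma}
\begin{proof}
Let $X'=X(1)\cap\{\Sigma\geqslant1\}$, and let $e_1$ be the first unit vector. The points of $X(1)$ with $\Sigma(s)<1$ form the segment $[0,e_1)$, and $e_1\in X'$. So $X'$ is a deformation retract of $X(1)$.

Let $Z(\delta)$ be the set of points $z$ of the standard simplex such that $n_j(z)\leqslant\delta$ whenever $z_j>0$. Since $K$ is a flag complex, $Z(0)=|K|$. Also
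\[
X'=\Big\{\tau z\ \Big|\ \tau\geqslant1,\ z\in Z\Big(\frac{1-1/\tau}{2q}\Big)\Big\}.
\]
Put $\chi(t)=\min\{1,(2qt-1)^+\}$. For $\alpha\in[0,1]$, define
\[
z_i^\alpha=\frac{z_i\,(1-\alpha+\alpha\chi(z_i))}{1-\alpha+\alpha\sum_lz_l\chi(z_l)}.
\]
Some coordinate of $z$ is at least $1/q$, so the denominator is at least $1-\alpha+\alpha/q$. Thus $z^\alpha$ is a point of the simplex that depends continuously on $(z,\alpha)$, and $z^0=z$.

Let $z\in Z(\delta)$ with $\delta\leqslant1/(2q)$, and let $z^\alpha_j>0$. Then $z_j>0$. So every $z_i$ occurring in $n_j(z)$ is at most $1/(2q)$, and $\chi(z_i)=0$. For these $i$ we get $z_i^\alpha\leqslant z_i$ and $z_i^1=0$. Hence $z^\alpha\in Z(\delta)$ and $z^1\in|K|$.

The homotopy $\tau z\mapsto\tau z^\alpha$ therefore deforms $X'$ into its subset $[1,\infty)\cdot|K|$, and it keeps that subset inside itself. So the inclusion of this subset is a homotopy equivalence.
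\end{proof}

\begin{Lemma}\label{limits}
The set $X(1)\times\R$ is a limit region of ${\rm MPVC}(K)$ at $0$. Every limit region is either homeomorphic to it or a translate of a nonempty closed cone.
\end{Lemma}
\begin{proof}
The functions of the clause system can be written as $c(s,y)=L's+y^2w$. Here $L'$ is linear, and $w$ has the entry $1$ in the positions of $G_2,\dots,G_q$ and $0$ elsewhere. The centres $(0,\sqrt{t_k})$ give $b=w$ and $P(w)=X(1)\times\R$.

Now let $b=\lim c(s^k,y_k)/t_k$ with $\rho(b)<\infty$, and put $\tau_k=\max\{\|s^k\|,y_k^2\}$. Suppose first that $\tau_k/t_k$ is bounded. Along a subsequence, $(s^k,y_k^2)/t_k\to(\bar s,\zeta)$, and then $P(b)=(X(\zeta)-\bar s)\times\R$. The set $X(0)$ is a closed cone, and $X(\zeta)=\zeta X(1)$ for $\zeta>0$. This settles the first case.

Otherwise, along a subsequence, $\tau_k/t_k\to\infty$ and $(s^k,y^2_k)/\tau_k\to(\bar s,\zeta)\ne0$, with $\zeta\geqslant0$. Since $\rho(b)<\infty$, we have $\rho(L'\bar s+\zeta w)=0$, and so $\bar s\geqslant0$. Let $F=\{a\mid b_a\text{ is finite}\}$. Then $L'_a\bar s+\zeta w_a=0$ for $a\in F$. We claim that $w_F\in\im L'_F$.

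If $\bar s=0$, then $\zeta>0$ and $w_F=0$. If $\bar s\ne0$, let $\bar s_i$ be a largest coordinate, so that $\bar s_i\geqslant\Sigma(\bar s)/q>0$. The positions of $\pm H_i$ and of $G_1$ are not in $F$. If the position of some $G_j$ with $j\geqslant2$ is in $F$, then $n_j(\bar s)\leqslant\Sigma(\bar s)/(2q)<\bar s_i$. So $s_i$ does not occur in $n_j$, and its coefficient in $G_j$ is $-1$. Hence $w_F=L'_F(-e_i)$, which proves the claim.

By the claim, $c_F$ takes its values in $\im L_F$. So $b_F+L_Fu_0=0$ for some $u_0$. All entries of $b+Lu_0$ are then $0$ or $\pm\infty$, and $\rho(b+Lu_0)$ is finite, hence zero. Thus $P(b)-u_0$ is a closed cone containing $0$.
\end{proof}

\begin{Theorem}\label{und}
\textbf{Undecidability of restoration:} The system ${\rm MPVC}(K)$ satisfies MPVC-GMFCQ at $0$. It has a restoration map at $0$ if and only if $|K|$ is contractible. Consequently, no algorithm decides the existence of a restoration map at $0$ for MPVCs that satisfy MPVC-GMFCQ there and whose constraint functions are integer polynomials of degree at most two.
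\end{Theorem}
\begin{proof}
Let $(\eta^G,\eta^H)$ be a singular multiplier with $\eta^G_j\eta^H_j=0$ for all $j$. The gradients $\nabla H_j(0)$ are linearly independent, so $\eta^G\ne0$. Let $j$ be the largest index with $\eta_j^G>0$. Then $\eta^H_j=0$, and $s_j$ has the coefficient $-1$ in each of $G_1,\dots,G_j$. The $s_j$-component of the multiplier equation reads $\sum_{i\leqslant j}\eta^G_i=0$, a contradiction. So MPVC-GMFCQ holds.

Nonempty closed cones are contractible. The second assertion therefore follows from Theorem \ref{main} and Lemmas \ref{type} and \ref{limits}. The third follows from Novikov's theorem, since barycentric subdivision and the data \eqref{K} are computable.
\end{proof}

For polynomial data with integer coefficients, the error bound \eqref{eb} and the conditions in Definitions \ref{cqs} and \ref{tqn} are first-order sentences over the reals. They are decidable by Tarski's theorem. No constraint qualification that is decidable on such data can be equivalent to the existence of a restoration map.

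The gap is also quantitative. For each $q$ there are finitely many systems ${\rm MPVC}(K)$, and all of them satisfy \eqref{eb}. By Tarski's theorem, a constant $\kappa$ valid for all of them can be computed from $q$. This fails for Lipschitz constants.

\begin{Corollary}
There is no computable function $\Phi$ such that, for every contractible flag complex $K$ on $q$ vertices, ${\rm MPVC}(K)$ has a restoration map at $0$ with Lipschitz constant at most $\Phi(q)$.
\end{Corollary}
\begin{proof}
Suppose that $\Phi$ exists. Let $K$ be contractible, let $R$ be such a map, and form $R_k$ as in \eqref{Rk} with the centres $(0,\sqrt{t_k})$. These maps are $\Phi(q)$-Lipschitz. They fix $|K|\times\{0\}$, because $|K|\subset X(1)$. By the Arzel\`a--Ascoli theorem and \eqref{blow}, the $s$-components of $R_k(\cdot,0)$ have a subsequence converging to a $\Phi(q)$-Lipschitz map of the standard simplex into $X(1)$ that fixes $|K|$.

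Compose this limit with the map $s\mapsto z^1$ from $X(1)$ to $|K|$, where
\[
z=\frac{s+(1-\Sigma(s))^+e_1}{\max\{1,\Sigma(s)\}}
\]
and $z^1$ is as in Lemma \ref{type}. The result maps the standard simplex into $|K|$, sends each face of $K$ into itself, and has a Lipschitz bound computable from $q$. By simplicial approximation, there is a simplicial map with the first two properties on the $l$-th barycentric subdivision of the standard simplex, where $l$ is computable from $q$.

Conversely, suppose that such a simplicial map exists for a flag complex $K$. Its restriction to $|K|$ is homotopic to the identity along segments, and it extends over the simplex. So $|K|$ is contractible. A finite search over simplicial maps would thus decide contractibility, contrary to Novikov's theorem.
\end{proof}

\section{Concluding Remarks}
A local error bound makes the limit regions nonempty, while a continuous or Lipschitz selection in it exists exactly when they are contractible. The two requirements coincide for standard nonlinear programs. One biactive vanishing constraint separates them, and with arbitrarily many the second becomes undecidable. Asking for restoration of all subsystems removes the undecidability and gives exactly MPVC-T-quasinormality. By Remark \ref{disj}, Theorem \ref{main} covers all disjunctive programs. Its proof uses polyhedrality throughout, and we do not know whether continuous restoration implies Lipschitz restoration for second-order cone or semidefinite complementarity constraints.

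\begin{thebibliography}{99}
\bibitem{AK} W. Achtziger, C. Kanzow, Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications, Math. Program. 114 (2008), 69--99.
\bibitem{AMS} R. Andreani, J. M. Mart\'inez, M. L. Schuverdt, On the relation between constant positive linear dependence condition and quasinormality constraint qualification, J. Optim. Theory Appl. 125 (2005).
\bibitem{BYZ} K. Bai, J. J. Ye, J. Zhang, Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity, SIAM J. Optim. 29 (2019); arXiv:1904.02772.
\bibitem{BK} H. Ben-El-Mechaiekh, W. Kryszewski, Equilibria of set-valued maps on nonconvex domains, Trans. Amer. Math. Soc. 349 (1997), 4159--4179.
\bibitem{BCH} M. Benko, M. \v{C}ervinka, T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, Set-Valued Var. Anal. 30 (2022); arXiv:1906.08337.
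\bibitem{Bj} A. Bj\"orner, Topological methods, in: Handbook of Combinatorics, Elsevier, 1995, 1819--1872.
\bibitem{CK} A. \'Cwiszewski, W. Kryszewski, Equilibria of set-valued maps: a variational approach, Nonlinear Anal. 48 (2002), 707--746.
\bibitem{Do} A. L. Dontchev, A local selection theorem for metrically regular mappings, J. Convex Anal. 11 (2004), 81--94.
\bibitem{DSS} D. Dorsch, V. Shikhman, O. Stein, Mathematical programs with vanishing constraints: critical point theory, J. Global Optim. 52 (2012), 591--605.
\bibitem{FK} P. Franek, M. Kr\v{c}\'al, Robust satisfiability of systems of equations, J. ACM 62 (2015).
\bibitem{GGK} L. G\'orniewicz, A. Granas, W. Kryszewski, On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts, J. Math. Anal. Appl. 161 (1991), 457--473.
\bibitem{Ha} A. Hatcher, Algebraic Topology, Cambridge University Press, 2002.
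\bibitem{Ho} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263--265.
\bibitem{HK} T. Hoheisel, C. Kanzow, Stationary conditions for mathematical programs with vanishing constraints using weak constraint qualifications, J. Math. Anal. Appl. 337 (2008), 292--310.
\bibitem{JRS} H. Th. Jongen, J.-J. R\"uckmann, V. Shikhman, On stability of the feasible set of a mathematical problem with complementarity problems, SIAM J. Optim. 20 (2009), 1171--1184.
\bibitem{KN} A. Khare, T. Nath, Enhanced Fritz John stationarity, new constraint qualifications and local error bound for mathematical programs with vanishing constraints, arXiv:1805.02186 (2018).
\bibitem{MC} A. Mas-Colell, A note on a theorem of F. Browder, Math. Program. 6 (1974), 229--233.
\bibitem{Ol} G. Olikier, Retractions on closed sets, arXiv:2402.08536 (2024).
\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar, L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000), 5231--5249.
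\bibitem{Ta} M. Tancer, Recognition of collapsible complexes is NP-complete, Discrete Comput. Geom. 55 (2016), 21--38.
\bibitem{Tu} A. W. Tucker, Dual systems of homogeneous linear relations, in: Linear Inequalities and Related Systems, Princeton University Press, 1956, 3--18.
\bibitem{VKF} I. A. Volodin, V. E. Kuznetsov, A. T. Fomenko, The problem of discriminating algorithmically the standard three-dimensional sphere, Russian Math. Surveys 29 (1974), no. 5, 71--172.
\bibitem{XY} M. Xu, J. J. Ye, Relaxed constant positive linear dependence constraint qualification for disjunctive programs, arXiv:2204.09869 (2022).
\end{thebibliography}
\end{document}
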